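# The price of an unknown variance function in distribution-free regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression in which the noise level depends on the covariates through an unknown member of a class $\mathcal S$, and ask when a learner can match an oracle that knows it. The covariate distribution and the range of the variances are arbitrary. The noise needs only mean zero and a bounded standardized moment of order $q>2$. We show that the answer is governed by the fat-shattering dimension of $\log\mathcal S$ at large scales. If this dimension is $V$ at a single scale, then every mean class of pseudo-dimension $d$ can be learned at rate $\tilde O((d+V)/n)$ in the oracle's truncated inverse-variance loss. For convex classes, finiteness at some scale is also necessary. Their exact worst-case loss of efficiency relative to generalized least squares is $\cosh^2(2\gamma_*)$, where $\gamma_*$ is the scale at which the dimension becomes finite. For variance classes of growing pseudo-dimension $V$, full efficiency survives up to $V\approx n^{(q-2)/(2q-2)}$, and this exponent cannot be improved.

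## 1 Introduction

Labels of unequal quality are common in statistics and machine learning. A learner who knows the noise variance of each observation can weight by its inverse. The gain over unweighted regression is unbounded, and when the variance comes close to zero it can change the rate of convergence.

In practice the variance function has to be learned from residuals. Classical theory shows that this costs nothing in the limit, for a fixed distribution and under regularity conditions (Jobson and Fuller, 1980; Carroll, 1982; Robinson, 1987). In finite samples there is a circularity. The most valuable observations are those with the smallest variance, and their residuals reveal this only after the mean has been estimated to comparable accuracy.

Baby et al. (2023) point out that obtaining the improved rates non-asymptotically had remained an open problem. They solve it for one model, with a linear mean, Gaussian covariates and noise level $|\theta'x|$. The general question remains: for which classes of variance functions can the oracle be matched uniformly over distributions, and at what cost?

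This paper answers the question with three results.

- First, we give an estimator, COVER (Coarse-to-fine Variance Estimation and Reweighting), that attains the known-variance rate up to an additive term $\tilde O(V/n)$. It applies to any mean class of finite pseudo-dimension and any covariate distribution, and its error does not depend on the range of the variances.
- Second, we characterize the convex variance classes for which adaptation is possible, and we compute their exact asymptotic loss of efficiency.
- Finally, we find the exponent at which the variance class may grow before efficiency is lost. With four moments the threshold is $V\approx n^{1/3}$, even for estimating a single common mean.

### 1.1 Problem Setup and Notation

We observe $n$ independent copies of $(W,Y)$, where $W$ takes values in an arbitrary space and
$$Y=f(W)+\xi,\qquad \mathbb E[\xi\mid W]=0,\qquad \mathbb E[\xi^2\mid W]=\sigma^2(W).$$
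The function $\sigma$ belongs to a known class $\mathcal S$ of positive functions. The conditional law of $\xi$ is unknown, may be skewed, and may depend on $W$. We measure the error of a predictor $g$ by
$$L(g)=\mathbb E\,\ell_g(W),\qquad \ell_g(w)=\min\Big\{1,\frac{(g(w)-f(w))^2}{\sigma^2(w)}\Big\}.$$
Without the truncation this is the excess risk of inverse-variance weighted least squares. The truncation is needed even when $\sigma$ is known, since an unsampled region can have arbitrarily small variance. For known $\sigma$ and a $d$-dimensional linear class, the worst-case risk is at least of order $\min\{1,d/n\}$.

Points $w_1,\dots,w_N$ are *$\gamma$-shattered* if there are levels $r_j>0$ with the following property. For every subset of the points, some $s\in\mathcal S$ has $s(w_j)\ge r_je^{\gamma}$ on the subset and $s(w_j)\le r_je^{-\gamma}$ off it. Let $V(\gamma)$ be the supremum of such $N$. This is the fat-shattering dimension of $\log\mathcal S$ (Kearns and Schapire, 1994), and it never exceeds the pseudo-dimension of $\mathcal S$. Put
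$$\gamma_*=\inf\{\gamma>0:V(\gamma)<\infty\}\in[0,\infty],\qquad V_\infty=\inf_{\gamma>0}V(\gamma).$$
We call $\mathcal S$ *convex* if $\{\phi\circ s:s\in\mathcal S\}$ is a convex set for some continuous strictly monotone $\phi$. This covers convex models for the variance, the precision and the log variance.

We write $[n]=\{1,\dots,n\}$, $s_i=s(W_i)$ and $\sigma_i=\sigma(W_i)$. To *clip* a number to an interval is to replace it by the nearest point of the interval. We assume $n\ge2$ and the usual measurability conditions on function classes.

### 1.2 Related Work

Chamberlain (1987) showed that generalized least squares (GLS) is efficient under a conditional mean restriction. Carroll (1982) and Robinson (1987) attained its variance with nonparametric weights, pointwise in the distribution. Robins and Ritov (1997) stressed that pointwise semiparametric bounds can be unattainable uniformly. Theorem 4 computes this discrepancy for convex variance classes.

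The closest finite-sample result is that of Baby et al. (2023). Their algorithm runs in polynomial time, which ours does not, but it is specific to their model. Zhang et al. (2025) study weighted empirical risk minimization over general classes and obtain a problem-dependent constant improvement on the low-variance region. Compton and Valiant (2024), Han et al. (2026) and Compton and Schramm (2026) treat Gaussian errors with arbitrary variances. Theorem 2 shows that some variance model is indispensable once the errors may be skewed.

We use several known techniques.

- Selection by pairwise tests follows Birgé (2006) and Baraud et al. (2017). The truncated min-max fit follows Audibert and Catoni (2011).
- Choosing weights by their estimated sandwich variance appears in Cragg (1992) and Young and Shah (2024).
- For fixed weights, the factor $\cosh^2$ is the Kantorovich bound (see Bloomfield and Watson, 1975).
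- Our covers rest on the disambiguation theorem of Alon et al. (2021). Aiyer et al. (2026) also obtain covers at the optimal scale.
- Two of our lower bounds use moment matching, as in Wu and Yang (2019).

## 2 Methodology

COVER takes a mean class $\mathcal F$, the class $\mathcal S$, a scale $\gamma$, a bound $\varepsilon\ge0$ on the approximation error of $\mathcal F$, and the moment constants $q,\kappa$ of Assumption 1 below. Set
$$p=\Big(\frac{3}{8\kappa^{2/q}}\Big)^{q/(q-2)},\quad K=\frac{8e^{2\gamma+2}}{p},\quad K_1=Ke^{\gamma+1},\quad \Lambda=2ne^{2\gamma},\quad k_0=2n\varepsilon+\log n .$$
Fix $\alpha,\eta\in(0,1/5]$. Assign each index independently to one of the folds $D_1,\dots,D_4$ with probability $\alpha$ each, and to $D_5$ otherwise. Every step may use all $n$ covariates.

**The first step** locates $\sigma$ up to a factor of order $n$. Call $s\in\mathcal S$ *feasible* if some $g\in\mathcal F$ satisfies $|Y_i-g(W_i)|\le ns_i$ for all but at most $k_0$ indices in $D_1$. Let $s^0$ be a feasible function that minimizes
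$$\max_{t\text{ feasible}}\#\{i\in[n]:s_i\ge\Lambda t_i\}. \tag{1}$$
For each $s\in\mathcal S$, clip $s_i$ to $[s^0_i/\Lambda,\Lambda s_i^0]$. Let $\mathcal N\subset(0,\infty)^n$ be a smallest set that approximates each clipped vector within a factor $e^{\gamma+\eta}$ in every coordinate.

**The second step** improves the factor to a constant. For each ordered pair $s,t\in\mathcal N$, let
$$A(s,t)=\{i\notin D_1:t_i\ge Ks_i\},$$
$$N(s,t)=\min_{g\in\mathcal F}\#\{i\in A(s,t)\cap D_2:|Y_i-g(W_i)|>\sqrt K s_i\}.$$
With $\alpha_2=\alpha/(1-\alpha)$, say that $t$ loses this comparison if $N(s,t)\le\alpha_2p|A(s,t)|/2$, and that $s$ loses otherwise. The *size* of the comparison is $|A(s,t)|$. Let $\hat s\in\mathcal N$ minimize the largest size of a comparison that it loses.

**The third step** fits the mean. Let $b_i=16K_1\hat s_i$, let $\psi$ clip to $[-1,1]$, and put
$$T_i(g,h)=\psi\Big(\frac{(Y_i-g(W_i))^2-(Y_i-h(W_i))^2}{2b_i^2}\Big).$$
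The estimator $\hat f\in\mathcal F$ minimizes $\sup_{h\in\mathcal F}\sum_{i\in D_3}T_i(g,h)$ over $g$, up to an additive error of $1$.

**The fourth step** is used only to obtain sharp constants in a linear model. Here $W=(X,Z)$, $f(W)=Z'\beta$, $\hat f(W)=Z'\hat\beta$, and the target is $a'\beta$ for a given $a\ne0$.

Let $\chi(u)$ be the $\lceil pn/4\rceil$-th largest of the numbers $(u'Z_i/\hat s_i)^2$, $i\notin D_1$. Choose a positive definite $\hat\Sigma$ such that
$$\frac{u'\hat\Sigma u}{4K_1^2}\le\chi(u)\le\frac{8K_1^2}{p}\,u'\hat\Sigma u\quad\text{for all }u. \tag{2}$$
For a constant $B$, retain the indices
$$J=\{i\in D_4\cup D_5:Z_i'\hat\Sigma^{-1}Z_i\le B^2\hat s_i^2\}.$$
Let $\bar r_i$ be the residual $r_i=Y_i-Z_i'\hat\beta$ clipped to $[-\tau\hat s_i,\tau\hat s_i]$. Clip every $t\in\mathcal N$ to $[\hat s_i/K,K\hat s_i]$, and put $\Gamma(t)=\sum_{i\in J}Z_iZ_i'/t_i^2$. Among the clipped vectors select
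$$\hat t\in\arg\min_t\sum_{i\in J\cap D_4}\big(a'\Gamma(t)^{-1}Z_i\bar r_i/t_i^2\big)^2, \tag{3}$$
and output
$$\hat\theta=a'\hat\beta+a'\hat\Gamma^{-1}\sum_{i\in J\cap D_5}\frac{Z_i\bar r_i}{\hat t_i^2},\qquad \hat\Gamma=\sum_{i\in J\cap D_5}\frac{Z_iZ_i'}{\hat t_i^2}. \tag{4}$$
If any step is undefined, the output is arbitrary.

### 2.1 Tuning Parameter Selection

Suppose that $\mathcal F$ has pseudo-dimension at most $d$ and that $V(\gamma)\le V$. Define
$$k=n\varepsilon+d\log n+V\log^2n,\qquad \rho=k/n,$$
and take $\tau=\rho^{-1/q}$. The first three steps need neither $d$ nor $V$, and for them $\alpha=\eta=1/5$ suffices. For sharp constants we take $\alpha$ and $\eta$ small and $B$ large. No tuning parameter depends on the range of $\sigma$.

## 3 Theoretical Properties of COVER

We now state the guarantees for COVER and the corresponding lower bounds. The proofs are in the Appendix.

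*Assumption 1.* For some $q>2$ and $\kappa\ge1$, $\mathbb E[|\xi|^q\mid W]\le\kappa\sigma^q(W)$.

*Assumption 2.* $\sigma\in\mathcal S$, and $V(\gamma)\le V$ for some $\gamma>0$ and $V\ge1$.

*Assumption 3.* $\mathcal F$ has pseudo-dimension at most $d$, where $d\ge1$, and contains a function $f^\circ$ with $L(f^\circ)\le\varepsilon$.

In the *linear model*, $W=(X,Z)$ with $Z\in\mathbb R^d$, $f(W)=Z'\beta$, and $\mathcal S$ consists of functions of $X$. The joint law of $(X,Z)$ is unrestricted, so $X=Z$ is a special case. Here $\mathcal F$ is the linear class and $\varepsilon=0$. The comparison with GLS needs one more condition.

*Assumption 4.* The matrix $\Sigma=\mathbb E[ZZ'/\sigma^2(X)]$ is finite and positive definite, and $\mathbb E|u'Z/\sigma(X)|^q\le\kappa(u'\Sigma u)^{q/2}$ for all $u$.

In all lower bounds we take $\kappa\ge(2q)^{q/2}$. Our first result concerns a general mean class.

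**Theorem 1.** *Under Assumptions 1–3, with $\alpha=\eta=1/5$ and with probability at least $1-C/n$,*
$$L(\hat f)\le C\Big(\varepsilon+\frac{d\log n+V\log^2n}{n}\Big),$$
*where $C$ depends only on $q$, $\kappa$ and $\gamma$.*

The theorem requires finite dimension at a single scale. Uniform convergence, by contrast, requires it at every scale (Alon et al., 1997). The variance class may therefore contain all perturbations of a given function by bounded factors.

The condition $q>2$ cannot be dropped. Let $W$ be uniform on two points, let $\sigma$ be $(1,H)$ or $(H,1)$, and let the constant mean be $0$ or $1$, respectively. With only two moments, the law at the noisy point can agree with the low-variance law of the other model outside an event of probability $O(H^{-2})$. The two models are then indistinguishable when $H^2\gg n$.

The next result shows that the dimension term is necessary for every convex class.

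**Theorem 2.** *Let $\mathcal S$ be convex with $2\le V_\infty\le\infty$, and consider the linear model with $d=1$ under Assumption 1. For every $\epsilon\in(0,1)$ there is $c>0$, depending only on $\epsilon$, such that for all $n$,*
$$\inf_{\hat f}\sup\ \mathbb E\,L(\hat f)\ge c\min\{1,V_\infty^{1-\epsilon}/n\}.$$
*The infimum is over all predictors, linear or not.*

Thus a convex class permits uniform learning in the oracle's loss if and only if $\gamma_*<\infty$. There is no intermediate regime. The risk is either $O(\log^2n/n)$ or bounded away from zero.

We turn to exact efficiency. Let $\mathcal P(\mathcal S)$ be the set of linear models with $\sigma\in\mathcal S$ that satisfy Assumptions 1 and 4. The asymptotic variance of GLS for $a'\beta$ is $v=a'\Sigma^{-1}a$. Define the relative minimax risk
$$\mathcal R_{n,M}(\mathcal S)=\inf_{\hat\theta}\sup_{\mathcal P(\mathcal S)}\mathbb E\min\{M,\ n(\hat\theta-a'\beta)^2/v\}.$$

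**Theorem 3.** *Fix $d,q,\kappa,\gamma$. Let the classes $\mathcal S_n$ have dimension at most $V_n$ at scale $\gamma$, where $V_n\ge1$ and $V_n\log^2n=o(n)$. For every $\epsilon>0$ there are $\alpha,\eta,B$ such that the following holds uniformly over $\mathcal P(\mathcal S_n)$. On an event $\mathcal E$ of probability $1-o(1)$,*
$$\sqrt{n/v}\,(\hat\theta-a'\beta)=G+U,$$
$$\mathbb E[G^2\mathbf 1_{\mathcal E}]\le\cosh^2(2\gamma)+\epsilon+o(1),\qquad \mathbb E[|U|\mathbf 1_{\mathcal E}]=O(\sqrt n\,\rho^{1-1/q}).$$
*In particular, if $V_n\log^2n=o(n^{(q-2)/(2q-2)})$, then $\limsup_n\mathcal R_{n,M}(\mathcal S_n)\le\cosh^2(2\gamma)$ for every $M$.*

The constant in Theorem 3 is exact.

**Theorem 4.** *For every convex class $\mathcal S$ and every $d\ge1$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_{n,M}(\mathcal S)=\lim_{M\to\infty}\limsup_{n\to\infty}\mathcal R_{n,M}(\mathcal S)=\cosh^2(2\gamma_*).$$

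Hence the GLS variance is uniformly attainable exactly when $\gamma_*=0$. It is attainable up to a constant factor exactly when $\gamma_*<\infty$.

The remainder $\rho^{1-1/q}$ is the error of mean estimation with a fraction $\rho$ of corrupted data (see Lugosi and Mendelson, 2021). Every observation in our model is conditionally unbiased, yet a remainder of essentially this size is unavoidable.

**Theorem 5.** *Let $\mathcal T_V$ be the positive step functions on $[0,1]$ with at most $V$ pieces, and let $d=a=1$.*

*(i) If $V_n\log^2n=o(n^{(q-2)/(2q-2)})$, then $\limsup_n\mathcal R_{n,M}(\mathcal T_{V_n})\le1$ for every $M$.*

*(ii) For every $\epsilon>0$ there is $c>0$ such that, for all large $n$ and all $3\le V\le n$,*
$$\inf_{\hat\theta}\sup_{\mathcal P(\mathcal T_V)}\mathbb P\Big(|\hat\theta-\beta|\ge c\sqrt v\,\big(V/n^{1+\epsilon}\big)^{1-1/q}\Big)\ge\frac13 .$$
*This holds even if $X$ is uniform and $Z\equiv1$.*

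Consider $V_n=n^b$ pieces. Full efficiency is possible when $b<(q-2)/(2q-2)$. Above this value, no estimator attains even the GLS rate.

## 4 Examples

### 4.1 Example 1

Take the log-linear model of Harvey (1976), $\sigma(x)=\exp(\theta'x)$ with $x\in\mathbb R^m$. The class is convex and has $V(\gamma)=m$ at every scale. Theorem 1 gives the rate $\tilde O((d+m)/n)$ with no bound on $\theta$ or on the covariates. Theorem 2 shows that the dependence on $m$ is nearly optimal. Theorem 1 applies equally to sparse models and to neural networks of finite pseudo-dimension, for both the mean and the variance.

Next take the model of Baby et al. (2023), with $X=Z\sim N(0,I_d)$ and $\sigma(x)=|\theta'x|$. Redefine each such function to be $1$ on its zero set. The class has pseudo-dimension $O(d)$. Let $\Delta_\perp$ be the component of $\hat\beta-\beta$ orthogonal to $\theta$. For independent standard normal $N_1,N_2$, Anderson's inequality gives
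$$L(\hat f)\ge\mathbb P(\|\Delta_\perp\||N_2|\ge\|\theta\||N_1|)\ge c\min\{1,\|\Delta_\perp\|/\|\theta\|\}.$$
So $\|\Delta_\perp\|=\tilde O(\|\theta\|d/n)$ once $n\gg d\log^2n$. The fast term in their rate is thus a consequence of Theorem 1, and it holds for skewed, heavy-tailed noise.

### 4.2 Example 2

Let $\mathcal S$ consist of the functions on a metric space whose logarithm is $\lambda$-Lipschitz. This class is convex. A finite set is $\gamma$-shattered exactly when its pairwise distances are at least $2\gamma/\lambda$. Necessity follows by comparing two opposite patterns, and sufficiency by Lipschitz extension.

- On a compact space $\gamma_*=0$, and there is no loss of efficiency.
- On the real line $\gamma_*=\infty$, and uniform adaptation is impossible.
- On the unit ball of an infinite-dimensional Hilbert space, orthonormal vectors are $\sqrt2$ apart, while any $N$ points include two within distance $\sqrt{2N/(N-1)}$. So $\gamma_*=\lambda/\sqrt2$, and the price is exactly $\cosh^2(\sqrt2\lambda)$.

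## 5 Discussion

We have determined when regression can adapt to an unknown variance function from a convex class, and what this costs. The critical scale $\gamma_*$ decides whether adaptation is possible and fixes the asymptotic loss of efficiency. For growing classes, the tails of the noise decide how large a variance model can be afforded.

The results have limitations. COVER searches over covers of exponential size, so our guarantees are statistical and not computational. The lower bounds in Theorems 2 and 4 are proved for convex classes, whereas the upper bounds hold for all classes. The rates match only up to logarithms and arbitrarily small powers, and the sharp constants assume fixed $d$. A natural next question is which variance classes admit these guarantees in polynomial time.

## 6 Appendix

We first collect auxiliary results and then prove the theorems in order. In the upper bounds, constants $C,c$ may depend on $q,\kappa,\gamma,\alpha,\eta$. In Section 6.4 they may also depend on $d$ and $B$.

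### 6.1 Auxiliary results

**Lemma 1.** *Under Assumption 1, $\mathbb P(|Y-y|>\sigma(W)/2\mid W)\ge p$ for every real $y$. Under Assumption 4, $\mathbb P(|u'Z|/\sigma(X)>\sqrt{u'\Sigma u}/2)\ge p$ for every $u\neq 0$.*

*Proof.* For a nonzero random variable $T$, Hölder's inequality gives
$$\tfrac34\|T\|_2^2\le\|T\|_q^2\ \mathbb P(|T|>\|T\|_2/2)^{1-2/q}.$$
Given $W$, the variable $T=Y-y$ has $\|T\|_2\ge\sigma$ and
$$\|T\|_q\le\kappa^{1/q}\sigma+|f-y|\le\sqrt2\kappa^{1/q}\|T\|_2.$$
This proves the first claim. For the second, take $T=u'Z/\sigma$. ∎

A *partial concept* on a finite set $\Omega$ is a map $\Omega\to\{0,1,*\}$. A class of these shatters a subset if it realizes every $0/1$ pattern on that subset. We use the following theorem of Alon et al. (2021).

> Suppose that a class of partial concepts shatters no set of more than $V$ points, where $V\ge1$. Then there are at most $\exp(CV\log^2|\Omega|)$ maps $\Omega\to\{0,1\}$ such that each partial concept agrees with one of them wherever it is not $*$.

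**Lemma 2.** *Fix $W_1,\dots,W_n$ and let Assumption 2 hold.*

*(a) There is a family $\mathcal A$ of subsets of $[n]$, with $\log|\mathcal A|\le CV\log^2n$, such that for every $s\in\mathcal S$ some $A\in\mathcal A$ satisfies*
$$\{i:s_i\le\sigma_i/\Lambda\}\subseteq A\subseteq\{i:ns_i<\sigma_i/2\}.$$

*(b) For every choice of $s^0$, $\log|\mathcal N|\le CV\log^2n$.*

*Proof.* (a) Map $i$ to $1$ if $s_i\le\sigma_i/\Lambda$, to $0$ if $s_i\ge\sigma_i/(2n)$, and to $*$ otherwise. The two thresholds have ratio $e^{2\gamma}$, so a shattered set is $\gamma$-shattered. Apply the theorem above.

(b) Let $h_i$ be $\log(s_i/s_i^0)$ clipped to $[-\log\Lambda,\log\Lambda]$. Take a grid of spacing $\eta$ that extends beyond this interval by at least $\gamma$ on each side. For $i\in[n]$ and a grid point $r$, map $(i,r)$ to $1$ if $h_i\ge r+\gamma$, to $0$ if $h_i\le r-\gamma$, and to $*$ otherwise.

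A shattered set cannot use the same covariate twice. At a pair where both labels occur, each of the two inequalities implies the same inequality for the unclipped value. So a shattered set has at most $V$ points, and the theorem applies with $|\Omega|\le Cn\log n$.

Take a total map that agrees with the concept of $s$, and let $u_i$ be the smallest grid point that it labels $0$ at $i$. Then $h_i<u_i+\gamma$. The point $u_i-\eta$ is labelled $1$, so $h_i>u_i-\eta-\gamma$. The vectors $(s_i^0e^{u_i})_i$ therefore form the required cover. ∎

The next lemma is a standard relative deviation bound. We include the proof because the variables are not identically distributed.

**Lemma 3.** *Let $\omega_i$ be at most $n$ independent random elements, each including a covariate $W_i$. For $h\in\mathcal F$ let $\varphi_{i,h}=\Phi_i(\omega_i,h(W_i))\in[-1,1]$. Suppose that each superlevel set of $\Phi_i(\omega,\cdot)$ is an interval or the complement of one. For $x\ge1$ put $D=d\log n+x$ and $S_h=\sum_i\mathbb E\varphi_{i,h}^2$. With probability at least $1-e^{-x}$,*
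$$\Big|\sum_i(\varphi_{i,h}-\mathbb E\varphi_{i,h})\Big|\le C\big(\sqrt{S_hD}+D\big)\quad\text{for all }h\in\mathcal F.$$

*Proof.* Round each $\varphi_{i,h}$ down to a multiple of $1/n$. This affects only the constant. On the sample together with an independent copy, the rounded values are determined by $O(n^2)$ comparisons of values of $h$ with thresholds. By Sauer's lemma they form at most $(Cn^2)^d$ vectors.

Write $\varphi'$ for the values on the copy. Random swaps and Hoeffding's inequality give, with probability at least $1-e^{-x}/4$ and for all $h$,
$$\Big|\sum(\varphi-\varphi')\Big|\le C\sqrt{D\sum(\varphi^2+\varphi'^2)}.$$
For fixed $h$, with probability at least $1/2$, both $|\sum(\varphi'-\mathbb E\varphi)|\le2\sqrt{S_h}$ and $\sum\varphi'^2\le4S_h$. Hence, with probability at least $1-e^{-x}/2$ and for all $h$,
$$\Big|\sum(\varphi-\mathbb E\varphi)\Big|\le C\sqrt{D(S_h+\hat S_h)},\qquad \hat S_h=\sum\varphi^2 .$$
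The same argument applied to $\varphi^2$, using $\varphi^4\le\varphi^2$, gives $\hat S_h\le S_h+C\sqrt{D(S_h+\hat S_h)}$. So $\hat S_h\le3S_h+CD$, and the claim follows. ∎

### 6.2 Proof of Theorem 1

Each event used below fails with probability $O(1/n)$. By a Chernoff bound, $\sum_i\ell_{f^\circ}(W_i)\le k_0$. In particular, the set
$$E_0=\{i:|f^\circ(W_i)-f(W_i)|>\sigma_i\}$$
has at most $k_0$ elements.

*Step 1.* Condition on the covariates. By Chebyshev's inequality and a union bound, $|\xi_i|\le(n-1)\sigma_i$ for all $i$. So $\sigma$ is feasible, with $g=f^\circ$.

Apply Lemma 3 to the indicators $\mathbf 1\{i\in D_1,\ |Y_i-g(W_i)|>\sigma_i/2\}$, $i\in A$, with a union bound over $A\in\mathcal A$. Lemma 1 then gives
$$\#\{i\in A\cap D_1:|Y_i-g(W_i)|>\sigma_i/2\}\ge\alpha p|A|/2-Ck$$
for all $A\in\mathcal A$ and $g\in\mathcal F$.

Suppose that $s$ is feasible through $g$, and let $A$ be its set from Lemma 2(a). Then the left side is at most $k_0$, so $|A|\le Ck$. Thus
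$$\#\{i:s_i\le\sigma_i/\Lambda\}\le Ck\quad\text{for every feasible }s. \tag{5}$$

By (5), the criterion (1) is at most $Ck$ at $\sigma$, and hence at $s^0$. Taking $t=\sigma$ in (1) gives $\#\{i:s^0_i\ge\Lambda\sigma_i\}\le Ck$. Together with (5) for $s^0$, this shows that clipping changes $\sigma$ in at most $Ck$ coordinates. So there are $s^*\in\mathcal N$ and a set $E\supseteq E_0$ with $|E|\le Ck$ such that
$$e^{-\gamma-\eta}\le s_i^*/\sigma_i\le e^{\gamma+\eta}\quad\text{for }i\notin E. \tag{6}$$

*Step 2.* Condition also on $D_1$ and its responses. This fixes $\mathcal N$, $s^*$ and $E$. Each remaining index lies in $D_2$ independently with probability $\alpha_2$.

First let $A=A(s^*,t)$. For $i\in A\setminus E$ we have $\mathbb E(Y_i-f^\circ(W_i))^2\le2\sigma_i^2$, and so
$$\mathbb P(|Y_i-f^\circ(W_i)|>\sqrt Ks_i^*)\le2e^{2\gamma+2}/K=p/4.$$
Next let $A=A(s,s^*)$. For $i\in A\setminus E$ we have $\sqrt Ks_i\le s_i^*/\sqrt K\le\sigma_i/2$. Lemma 1 gives $\mathbb P(|Y_i-g(W_i)|>\sqrt Ks_i)\ge p$ for every $g$.

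Lemma 3 and a union bound over $\mathcal N$ give, in the two cases respectively,
$$N(s^*,t)\le\tfrac14\alpha_2p|A|+C(\sqrt{|A|k}+k),\qquad N(s,s^*)\ge\alpha_2p|A|-C(\sqrt{|A|k}+k).$$
Hence $s^*$ loses only comparisons of size at most $Ck$. By the definition of $\hat s$, the same holds for $\hat s$.

Each of the comparisons $(\hat s,s^*)$ and $(s^*,\hat s)$ is lost by one of these two vectors, so both have size at most $Ck$. Therefore the set
$$\mathcal G=\{i\notin D_1\cup E:K^{-1}<\hat s_i/s_i^*<K\}$$
contains all but $Ck$ of the indices outside $D_1$. On $\mathcal G$ we have $K_1^{-1}\le\hat s_i/\sigma_i\le K_1$.

*Step 3.* Condition also on $D_2$, its responses, and the set $D_3$. For $i\in\mathcal G\cap D_3$ put
$$u_i=\frac{h(W_i)-f^\circ(W_i)}{b_i},\qquad \zeta_i=\frac{Y_i-f^\circ(W_i)}{b_i},\qquad e_i=\mathbb E\zeta_i .$$
Since $b_i\ge16\sigma_i$, we have $\mathbb E\zeta_i^2\le1/128$ and $\sum e_i^2\le k_0$. Also $T_i(f^\circ,h)=\psi(x_i)$, where $x_i=u_i\zeta_i-u_i^2/2$.

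- If $|u_i|\le1$, then $\mathbb Ex_i^2\le33u_i^2/64$. The inequalities $\psi(x)\le x+x^2/4$ and $u_ie_i\le u_i^2/8+2e_i^2$ give $\mathbb E\psi(x_i)\le2e_i^2-u_i^2/5$.
- If $|u_i|>1$, then $\psi(x_i)\le-1/4$ whenever $|\zeta_i|\le1/4$. This event has probability at least $7/8$, so $\mathbb E\psi(x_i)\le-3/32$.

In both cases
$$\mathbb ET_i(f^\circ,h)\le2e_i^2-\tfrac1{12}\min\{1,u_i^2\},\qquad \mathbb ET_i^2(f^\circ,h)\le\min\{1,u_i^2\}.$$
Each index outside $\mathcal G$ contributes at most $1$. Lemma 3 therefore gives, for all $h\in\mathcal F$,
$$\sum_{i\in D_3}T_i(f^\circ,h)\le Ck-\frac1{24}\sum_{i\in\mathcal G\cap D_3}\min\{1,u_i^2\}. \tag{7}$$

The criterion of the third step is thus at most $Ck$ at $f^\circ$, and so $\sum_{D_3}T_i(\hat f,f^\circ)\le Ck+1$. Since $T_i$ is antisymmetric, (7) with $h=\hat f$ gives $\sum_{\mathcal G\cap D_3}\min\{1,u_i^2\}\le Ck$. On $\mathcal G$ we have $b_i\le16K_1^2\sigma_i$, and hence
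$$\ell_{\hat f}(W_i)\le C\min\{1,u_i^2\}+2\ell_{f^\circ}(W_i).$$
It follows that $\sum_{D_3}\ell_{\hat f}(W_i)\le Ck$.

Finally, apply Lemma 3 without conditioning to $\mathbf 1\{i\in D_3\}\ell_h(W_i)$. This gives $\alpha nL(\hat f)\le2\sum_{D_3}\ell_{\hat f}(W_i)+Ck\le Ck$. ∎

### 6.3 Proof of Theorem 2

**Lemma 4.** *Suppose that $\mathcal S$ is convex and $\gamma$-shatters $x_1,\dots,x_N$ with levels $r_j$. Then every vector in $\prod_j[r_je^{-\gamma},r_je^\gamma]$ equals $(s(x_j))_j$ for some $s\in\mathcal S$.*

*Proof.* Apply $\phi$ and subtract the image of the target vector. The $2^N$ shattering functions then give a point in each closed orthant. No linear functional is strictly positive on all of these points, so their convex hull contains the origin. ∎

The next lemma hides a change of mean among laws with large variance.

**Lemma 5.** *For each integer $m\ge1$ there is $c_m\ge1$ with the following property. Let $Q_0,Q_1$ be finitely supported laws and let $\delta\in(0,1]$. Put $P_0=Q_0$ and $P_1=(1-\delta)Q_0+\delta Q_1$, with means $\beta_0$ and $\beta_1$. For all large $H$ there are priors $\mu_0,\mu_1$ on probability laws such that:*

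*(a) A law drawn from $\mu_b$ has mean $\beta_b$. It equals $P_b$ with probability at least $1/(1+c_m\delta)$. Otherwise it has standard deviation in $[H/2,2H]$ and standardized absolute $q$-th moment at most $2^{q/2}$.*

*(b) For $j\le m$, the total variation distance between $\int P^{\otimes j}d\mu_0(P)$ and $\int P^{\otimes j}d\mu_1(P)$ tends to $0$ as $H\to\infty$.*

*Proof.* For $w=(w_1,w_2)$ let
$$Q_w=(1-w_1-w_2)Q_0+w_1Q_1+w_2\,\mathrm{Unif}\{-H,H\}.$$
Choose a finite subset $\Theta$ of the open triangle $\{w_1>0,\ w_2>1/2,\ w_1+w_2<1\}$ on which no nonzero polynomial of degree at most $m$ vanishes identically. For such polynomials $\Phi$, equivalence of norms gives
$$|\Phi(\delta,0)-\Phi(0,0)|\le c_m\delta\max_\Theta|\Phi|.$$
So there is a signed measure $\nu$ on $\Theta$, of total variation norm at most $c_m\delta$, with $\Phi(\delta,0)-\Phi(0,0)=\int\Phi\,d\nu$ for all such $\Phi$. Taking $\Phi=1$ shows that $\nu^+$ and $\nu^-$ have equal mass.

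Let $\mu_0$ be a unit mass at $(0,0)$ plus $\nu^+$, normalized. Let $\mu_1$ be a unit mass at $(\delta,0)$ plus $\nu^-$, normalized. These priors have the same moments up to degree $m$. Since $Q_w^{\otimes j}$ is a polynomial of degree $j$ in $w$, the two mixtures in (b) coincide.

It remains to correct the means. For $w\in\Theta$, move mass $O(1/H)$ between $-H$ and $H$ so that the mean becomes $\beta_b$. Then (b) holds. As $H\to\infty$, the standard deviation is asymptotic to $\sqrt{w_2}H$, and the standardized moment tends to $w_2^{1-q/2}<2^{q/2}$. ∎

We now prove the theorem. Choose $m$ with $1/(m+1)\le\epsilon$. If $V_\infty$ is finite, let $N=V_\infty-1$. Otherwise let $N=16n^2$. Put
$$n_0=\min\{n,\ N^{m/(m+1)}/4\}.$$
Apply Lemma 5 with $Q_b=\mathrm{Unif}\{b-1,b+1\}$ and $\delta=1$. Take $H$ large, and then take $\gamma$ with $e^{2\gamma}\ge2H$.

Let $x_0,\dots,x_N$ be $\gamma$-shattered with levels $r_j$, and put $z_j=r_je^{-\gamma}$. Give each covariate $(x_j,z_j)$, $j\ge1$, probability $n_0/(nN)$. Put the remaining mass at $(x_0,0)$, where the response is uniform on $\{-r_0,r_0\}$.

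Under hypothesis $b\in\{0,1\}$, draw a law from $\mu_b$ independently for each $j\ge1$, and let $Y/z_j$ follow that law at $(x_j,z_j)$. Then $\beta=b$. By Lemmas 4 and 5, $\sigma\in\mathcal S$ and Assumption 1 holds.

The probability that some $x_j$, $j\ge1$, is sampled more than $m$ times is at most $N(n_0/N)^{m+1}\le1/16$. By Lemma 5(b), for large $H$ the two mixture laws of the data are within total variation distance $1/4$.

Each $x_j$, $j\ge1$, is unsampled with probability at least $3/4$. In that case its law is independent of the data and equals $P_b$ with probability at least $1/(1+c_m)$. When it equals $P_b$, the loss at this point is $\min\{1,(y-b)^2\}$, where $y=\hat f(x_j,z_j)/z_j$. These losses sum over $b\in\{0,1\}$ to at least $1/2$. The sum of the two Bayes risks is therefore at least
$$\frac{n_0}{n}\cdot\frac1{1+c_m}\cdot\frac12\Big(\frac34-\frac14\Big),$$
which proves the theorem. ∎

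### 6.4 Proof of Theorem 3

The description of the procedure is unchanged by a linear change of coordinates. We may therefore assume $\Sigma=I_d$ and $\|a\|=1$, so that $v=1$. Note that $\rho\to0$ and $\tau\to\infty$. Each claim below holds with probability $1-o(1)$, uniformly over the model.

*Preliminary bounds.* Let $\Delta=\hat\beta-\beta$. Lemma 1 gives $L(\hat f)\ge p\min\{1,\|\Delta\|^2/4\}$. The proof of Theorem 1 then gives $\|\Delta\|^2\le C\rho$.

For every unit vector $u$,
$$\mathbb P((u'Z/\sigma)^2>1/4)\ge p,\qquad \mathbb P((u'Z/\sigma)^2>8/p)\le p/8 .$$
By Lemma 3, the corresponding counts outside $D_1$ are within $o(n)$ of their means, uniformly in $u$. Only $Ck=o(n)$ of these indices lie outside $\mathcal G$. So $I_d$ satisfies (2), and every solution $\hat\Sigma$ of (2) has eigenvalues between positive constants that do not depend on $B$.

Consequently $\|Z_i\|\le C\hat s_i$ on $J$. Moreover, $J$ contains every $i\in\mathcal G\cap(D_4\cup D_5)$ with $\|Z_i\|/\sigma_i\le c_0B$, where $c_0$ does not depend on $B$.

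By Assumption 4 we can choose $B$ so that $\mathbb E[\|Z/\sigma\|^2;\ \|Z/\sigma\|>c_0B]\le\eta/2$. Apply the law of large numbers to the bounded truncated matrices, and then remove the $o(n)$ indices outside $\mathcal G$. This gives
$$\Sigma_J:=\frac1n\sum_{i\in J\cap\mathcal G}\frac{Z_iZ_i'}{\sigma_i^2}\succeq(1-3\alpha-\eta)I_d. \tag{8}$$

Every clipped $t$ has $t_i\le KK_1\sigma_i$ on $\mathcal G$, so $\Gamma(t)\succeq cnI_d$. Define
$$h_i(t)=\frac{na'\Gamma(t)^{-1}Z_i}{t_i^2},\qquad Q(t)=\frac1n\sum_{i\in J\cap\mathcal G}h_i(t)^2\sigma_i^2 .$$
Then $|h_i(t)|\hat s_i\le C$ on $J$.

*A good candidate.* Let $t^*$ be the clipped version of $s^*$. It equals $s^*$ on $\mathcal G$. Put $\lambda_i=(\sigma_i/t_i^*)^2$ and $c_*=\cosh(2\gamma+2\eta)$. By (6), on $\mathcal G$ the number $\lambda_i$ lies between the roots of $\lambda^2-2c_*\lambda+1$. Thus $\lambda_i^2\le2c_*\lambda_i-1$. With $u=n\Gamma(t^*)^{-1}a$,
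$$Q(t^*)=\frac1n\sum_{J\cap\mathcal G}\lambda_i^2\Big(\frac{u'Z_i}{\sigma_i}\Big)^2\le2c_*u'a-u'\Sigma_Ju\le c_*^2a'\Sigma_J^{-1}a\le\frac{c_*^2}{1-3\alpha-\eta}. \tag{9}$$

*Selection.* Condition on the covariates and on the first three folds with their responses. This fixes $J$, $\mathcal G$, $\hat\beta$ and the at most $e^{Ck}$ candidates. Each $i\in J$ lies in $D_4$ independently with probability $\alpha_4=\alpha/(1-3\alpha)$.

For $i\in J\cap\mathcal G$ we have $r_i=\xi_i-Z_i'\Delta$ and $\mathbb E|r_i|^q\le C\hat s_i^q$. Hence
$$|\mathbb E\bar r_i^2-\sigma_i^2|\le C(\rho+\tau^{2-q})\hat s_i^2,\qquad \mathbb E|\bar r_i-r_i|\le C\tau^{1-q}\hat s_i. \tag{10}$$

The variables $\mathbf 1\{i\in D_4\}h_i(t)^2\bar r_i^2$ lie in $[0,C\tau^2]$, and those with $i\in\mathcal G$ have variance at most $C\tau^2$. Those with $i\notin\mathcal G$ sum to at most $C\tau^2k=Cn\rho^{1-2/q}=o(n)$. Bernstein's inequality and a union bound give deviations of order $\tau\sqrt{nk}+\tau^2k=o(n)$. Thus, uniformly in $t$,
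$$\frac1{\alpha_4n}\sum_{i\in J\cap D_4}h_i(t)^2\bar r_i^2=Q(t)+o(1).$$
By (3), $Q(\hat t)\le Q(t^*)+o(1)$. Hoeffding's inequality and the same union bound give
$$\hat\Gamma/n=(1-\alpha_4)\Gamma(\hat t)/n+o(1). \tag{11}$$

*The final estimate.* Let $\mathcal E$ be the event that (6) and the bounds on $\mathcal G$, $\Delta$, $\hat\Sigma$, $\Sigma_J$, $Q(\hat t)$ and $\hat\Gamma$ all hold. It does not depend on the responses in $D_5$. Condition on everything except those responses.

By (4),
$$\hat\theta-a'\beta=a'\hat\Gamma^{-1}\sum_{i\in J\cap D_5}\frac{Z_i(\bar r_i+Z_i'\Delta)}{\hat t_i^2},\qquad \bar r_i+Z_i'\Delta=\xi_i+(\bar r_i-r_i).$$
Define
$$G=\sqrt n\,a'\hat\Gamma^{-1}\sum_{i\in J\cap D_5\cap\mathcal G}Z_i\xi_i/\hat t_i^2,$$
and let $U$ be the remainder. The summands of $G$ are independent and centered. By (9) and (11),
$$\mathbb EG^2\le\frac{Q(\hat t)}{(1-\alpha_4)^2}+o(1)\le\frac{\cosh^2(2\gamma+2\eta)}{(1-\alpha_4)^2(1-3\alpha-\eta)}+o(1).$$
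This is at most $\cosh^2(2\gamma)+\epsilon+o(1)$ when $\alpha$ and $\eta$ are small.

To bound $U$, use (10) on $\mathcal G$, and use $|\bar r_i+Z_i'\Delta|\le C\tau\hat s_i$ on the at most $Ck$ other indices. This gives
$$\mathbb E|U|\le C\sqrt n(\tau^{1-q}+\rho\tau)\le C\sqrt n\rho^{1-1/q}.$$

If $V_n\log^2n=o(n^{(q-2)/(2q-2)})$, this bound tends to zero. The last claim follows because $x\mapsto\min\{M,x^2\}$ is bounded and Lipschitz, and $\epsilon$ is arbitrary. ∎

### 6.5 Proof of Theorem 4

The upper bound follows from Theorem 3 by letting $\gamma\downarrow\gamma_*$. For the lower bound, first let $d=a=1$ and fix $0<\gamma<\gamma_*$. Put $v_\pm=e^{\pm2\gamma}$ and $\bar v=\cosh(2\gamma)$.

*Noise laws.* Choose $y_1$ slightly below $e^{-\gamma}$ and $y_2$ slightly above $e^\gamma$. Let $Q^\pm$ be the symmetric laws on $\{\pm y_1,\pm y_2\}$ with variances $v_\pm$. Both give positive mass to all four points, and their standardized absolute $q$-th moments are close to $1$.

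For a symmetric law $Q$ with this support and variance $v_Q$, define
$$Q_\beta(dy)=\Big(1+\frac{\beta y}{v_Q}+\frac{\beta^2(y^2-v_Q)}{\operatorname{Var}_Q(y^2)}\Big)Q(dy).$$
For small $|\beta|$ this is a probability law with mean $\beta$ and variance $v_Q$. Its Fisher information at $\beta=0$ is $1/v_Q$.

Let $\bar Q=(Q^-+Q^+)/2$, and put
$$P^-_\beta=Q^-_\beta,\qquad P_\beta^+=2\bar Q_\beta-Q_\beta^- .$$
There is $\beta_0>0$ such that, for $|\beta|\le\beta_0$, these are probability laws with mean $\beta$ and variances $v_-$ and $v_+$, and they satisfy Assumption 1. Their equal mixture is $\bar Q_\beta$, whose information at $0$ is $1/\bar v$.

*Design.* Fix $n$. Since $V(\gamma)=\infty$, for any $N$ there are $\gamma$-shattered points $x_1,\dots,x_N$ with levels $r_j$. Let $(X,Z)$ be uniform on the pairs $(x_j,r_j)$. Draw an independent uniform sign for each $j$, and let $Y/r_j$ have law $P_\beta^\pm$ according to that sign. By Lemma 4, $\sigma\in\mathcal S$.

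As $N\to\infty$, we have $\Sigma\to\bar v$ in prior probability. With prior probability tending to one we also have $\mathbb E|Z/\sigma|^q\le2^{q/2}\Sigma^{q/2}$, so Assumption 4 holds.

With probability at least $1-n^2/N$, no point is sampled twice. In that case the ratios $Y_i/Z_i$ are independent draws from $\bar Q_\beta$, whatever the covariates. Letting $N\to\infty$ gives
$$\mathcal R_{n,M}(\mathcal S)\ge\inf_{\hat\theta}\sup_{|\beta|\le\beta_0}\mathbb E_{\bar Q_\beta^{\otimes n}}\min\{M,\ n\bar v(\hat\theta-\beta)^2\},$$
where randomized estimators are allowed.

The family $\bar Q_\beta$ is smooth and has a common finite support. By the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), the lower limit of the right side is at least $\mathbb E\min\{M,\bar v^2N_1^2\}$, with $N_1$ standard normal. Let $M\to\infty$ and then $\gamma\uparrow\gamma_*$.

If $\gamma_*=0$, take $X$ constant, $Z=s(X)$ for any $s\in\mathcal S$, and the family $\bar Q_\beta$ with $\gamma=0$. This gives the lower bound $1$.

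*General $d$.* Change coordinates so that $a$ is the first basis vector. Replace $Z$ by $Z(1,\zeta_2,\dots,\zeta_d)$, where the $\zeta_j$ are independent random signs, and set the other coefficients to zero. This changes neither $v$ nor the information in the data. By Khintchine's inequality, Assumption 4 holds with constant $2^{q/2}q^{q/2}\le\kappa$. ∎

### 6.6 Proof of Theorem 5

(i) Consider $N\ge V$ points, each with a threshold. There are at most $(eN/V)^V$ ways to split the points into at most $V$ intervals. For each split, the levels produce at most $(N/V+1)^V$ threshold patterns. So $\mathcal T_V$ has pseudo-dimension $O(V)$. Apply Theorem 3 and let $\gamma\downarrow0$.

(ii) Choose $m$ with $2/m\le\epsilon$. Divide $[0,1]$ into $N=\lceil n^{1+2/m}\rceil$ equal cells, and put $\delta=V/(30c_mN)$. Then $\delta\to0$ uniformly in $V\le n$.

Apply Lemma 5 with $Q_0=\mathrm{Unif}\{-1,1\}$ and with $Q_1$ the point mass at $\delta^{-1/q}$. The means are $\beta_0=0$ and $\beta_1=\delta^{1-1/q}$. The variance of $P_1$ tends to $1$ and its absolute central $q$-th moment tends to $2$. So $P_0$ and $P_1$ satisfy Assumption 1 for large $n$.

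Let $X$ be uniform and $Z\equiv1$. Under hypothesis $b$, draw the response law of each cell independently from $\mu_b$. The expected number of cells whose law differs from $P_b$ is at most $c_m\delta N=V/30$. With prior probability at least $9/10$, there are at most $V/3$ such cells.

On this event $\sigma$ has at most $2V/3+1\le V$ pieces. It equals $1+o(1)$ outside a set of measure $o(1)$, and it is larger on that set. Hence $v=1+o(1)$, and the model belongs to $\mathcal P(\mathcal T_V)$.

The probability that some cell receives more than $m$ observations is at most $n^{m+1}/N^m\le1/n$. By Lemma 5(b), for large $H$ the two mixture laws of the data are within total variation distance $2/n$. Under one of them, any estimator therefore errs by at least $\delta^{1-1/q}/2$ with probability at least $1/2-1/n$.

Removing the prior mass outside $\mathcal P(\mathcal T_V)$ leaves a probability of at least $2/5-1/n\ge1/3$. Since $\delta\ge cV/n^{1+\epsilon}$, the theorem follows. ∎
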